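\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{A short proof of multi-overlap concentration\\ for random ferromagnetic spin models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Barbier, Chan and Macris on the concentration of multi-overlaps in random ferromagnets. For $n$ Ising spins with independent non-negative couplings whose variances sum to $\mathcal{O}(n)$, we show that the total (thermal and quenched) variance of the overlap of $k$ replicas, integrated over a uniform external field in $[0,1]$, is $\mathcal{O}(k/\sqrt n)$. This implies the original bound, which decays at best as $n^{-1/8}$, and it holds with or without the Poisson perturbation used there. The proof expands the Gibbs average of the overlap in a cosine series in the field, and bounds each coefficient by the Griffiths-Kelly-Sherman and Efron-Stein inequalities. The same argument covers ferromagnetic pair interactions with random fields of both signs, under the same independence and variance assumptions. An example with interactions of all orders shows that the exponent $1/2$ cannot be improved in general.
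\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

The order parameters of a disordered spin system on a sparse graph are the multi-overlaps $Q_k\equiv\frac1n\sum_{i=1}^n\sigma_i^{(1)}\cdots\sigma_i^{(k)}$, $k\ge1$, formed from $k$ independent samples of the Gibbs measure (we call them ``overlaps'' for short). In a replica symmetric phase all of them should be close to deterministic values. To prove this one has to control the thermal fluctuations of $Q_k$ around its Gibbs average $\la Q_k\ra$, and also the fluctuations of $\la Q_k\ra$ from one realization of the disorder to another.

When spins are positively correlated the thermal fluctuations are the easier part, because they are dominated by those of the magnetization. This comparison is behind the work of Krzakala, Ricci-Tersenghi and Zdeborov\'a \cite{KRZ} on the random field Ising model (RFIM). Chatterjee \cite{Chatterjee} proved the full concentration of $Q_2$ for the Gaussian RFIM, at almost all parameter values, by combining the Fortuin-Kasteleyn-Ginibre (FKG) inequality with the Ghirlanda-Guerra identities. Itoi and Utsunomiya \cite{IU} treated $Q_2$ in short-range FKG models with more general disorder, obtaining these identities from an auxiliary Gaussian field. For higher overlaps the usual tools are Poisson perturbations and the identities of De Sanctis and Franz \cite{DF}; see \cite{BPS} for log-concave measures.

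Barbier, Chan and Macris \cite{BCM} proved that \emph{all} overlaps concentrate in ferromagnets with independent couplings of total variance $\mathcal{O}(n)$, on average over the parameters of a homogeneous and a Poisson external field. Their proof, the only one we know of, starts from the concentration of the pressure and transfers it to two of its derivatives by convexity. The derivative in the Poisson intensity yields an alternating series of overlap covariances. The Griffiths-Kelly-Sherman (GKS) and Harris inequalities, together with an induction on $k$, then isolate the terms of this series. The fluctuations caused by the Poisson field itself need a separate estimate.

In this note we prove the same theorem, with a better bound, by working directly with one overlap. The starting point is a consequence of GKS: after integration over the homogeneous field, the derivative of $\la Q_k\ra$ with respect to any one coupling is at most $k/n$. Hence every Fourier coefficient of $\la Q_k\ra$, seen as a function of the field, has variance $\mathcal{O}(k^2/n)$ by the Efron-Stein inequality. This function is also monotone and bounded, so its $\ell$-th coefficient is $\mathcal{O}(1/\ell)$. Parseval's identity then gives an integrated variance $\mathcal{O}(k/\sqrt n)$. The pressure, the series of covariances, the Harris inequality and the induction do not appear, and the Poisson field is treated like any other coupling.

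Several ingredients come from earlier work. The thermal estimate is that of \cite{BCM}, and we include its short proof. In \cite[Lemma 6]{BCM} the derivative of $\la Q_k\ra$ is already combined with Efron-Stein, at a \emph{fixed} value of the field, to handle the Poisson variables; that estimate is small only because these variables have total mean $o(n)$. In \cite[Lemma 3.9]{IU} an integration over the field bounds the response of $\E\la Q_2\ra$ to the auxiliary Gaussian field. Separating low and high frequencies is a standard device of analysis. What we add is to integrate over the field \emph{before} applying Efron-Stein, so that the factor $k/n$ gets squared, and to recover the integrated variance from the Fourier coefficients.

Section \ref{sec:model} recalls the setting and states the results, and Section \ref{sec:proofs} contains the complete proof. The appendices, which that proof does not use, give an extension to FKG systems and an example for the optimality of the rate.

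\section{Ferromagnetic models and concentration of the overlaps}\label{sec:model}

We keep the setting and notation of \cite{BCM}. For $\bsig\in\{-1,1\}^n$ and $X\subset\{1,\dots,n\}$ let $\sigma_X\equiv\prod_{i\in X}\sigma_i$. The Hamiltonian, perturbations included, is
\begin{align}\label{eq:H}
\sH(\bsig)\equiv-\sum_{X\subset\{1,\dots,n\}}J_X\sigma_X-h_0\sum_{i=1}^n\sigma_i-h_1\sum_{i=1}^n\tau_i\sigma_i\,.
\end{align}
Here $h_0,h_1,\alpha\in[0,1]$, $\theta\in(1/2,7/8]$, and the $\tau_i\sim\mathrm{Poi}(\alpha n^{\theta-1})$ are independent of each other and of the random couplings $J_X$. The last two terms are the \emph{homogeneous} and the \emph{Poisson} perturbation. The inverse temperature is absorbed in the couplings. The model is \emph{ferromagnetic} if all $J_X\ge0$. The assumption on the disorder is the following.

\begin{condition}\label{cond}
The $J_X$ are independent and square integrable, and $\sum_X\Var(J_X)\le C_Pn$ for a constant $C_P>0$.
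\end{condition}

\begin{example}[Dilute $p$-spin ferromagnet]
Fix $p\ge2$ and $J,\gamma,H>0$, and take $n$ large. Independently for each $X$ of size $p$, let $J_X=J$ with probability $\gamma n/\binom np$ and $J_X=0$ otherwise. Put $J_X=H$ on singletons and $J_X=0$ on all remaining sets. Condition \ref{cond} holds with $C_P=\gamma J^2$.
\end{example}

We write $\la-\ra$ for the average over independent replicas $\bsig^{(1)},\bsig^{(2)},\dots$, each with law proportional to $e^{-\sH}$. The symbols $\E$ and $\Var$ refer to all the quenched variables $(J_X)$ and $(\tau_i)$. For $k\ge1$ the overlap and its Gibbs average are
\begin{align*}
Q_k\equiv\frac1n\sum_{i=1}^n\sigma_i^{(1)}\cdots\sigma_i^{(k)}\,,\qquad\la Q_k\ra=\frac1n\sum_{i=1}^n\la\sigma_i\ra^k\,.
\end{align*}
When all couplings and fields are non-negative, the GKS inequalities \cite{Griffiths,KS} give, for all $S,T\subset\{1,\dots,n\}$,
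\begin{align}\label{eq:GKS}
\la\sigma_S\ra\ge0\qquad\text{and}\qquad\la\sigma_S;\sigma_T\ra\equiv\la\sigma_S\sigma_T\ra-\la\sigma_S\ra\la\sigma_T\ra\ge0\,.
\end{align}

The two statements below hold for all $n,k\ge1$, all $h_1,\alpha\in[0,1]$ and all $\theta\in(1/2,7/8]$. The first is the ferromagnetic case of \cite[Theorem 1]{BCM}.

\begin{theorem}[Thermal concentration]\label{thm:thermal}
If all $J_X\ge0$, then for every realization of the quenched variables
\begin{align*}
\int_0^1dh_0\,\big\la(Q_k-\la Q_k\ra)^2\big\ra\le\frac kn\,.
\end{align*}
\end{theorem}

\begin{theorem}[Total concentration]\label{thm:total}
If all $J_X\ge0$ and Condition \ref{cond} holds, then
\begin{align}\label{eq:main}
\int_0^1dh_0\,\E\big\la(Q_k-\E\la Q_k\ra)^2\big\ra\le3k\sqrt{\frac{C_P+1}{n}}\,.
\end{align}
In particular, for $[\underline h,\bar h]\subset(0,1)$, $[\underline\alpha,\bar\alpha]\subset(0,1)$ and $h_1\in(0,1]$,
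\begin{align}\label{eq:BCM}
\int_{\underline h}^{\bar h}dh_0\int_{\underline\alpha}^{\bar\alpha}d\alpha\,\E\big\la(Q_k-\E\la Q_k\ra)^2\big\ra\le\frac{4k^2}{(\tanh h_1)^k}\,\frac{\sqrt{5C_P+40}}{n^{(\theta-1/2)/3}}\,.
\end{align}
\end{theorem}

Inequality \eqref{eq:BCM} is the main theorem of Barbier, Chan and Macris \cite[Theorem 3]{BCM}, with the same hypotheses and constants.

\medskip
\noindent{\bf Remark:} One may take $h_1=0$ in \eqref{eq:main}. The homogeneous perturbation is therefore enough, which answers a question in \cite[Section 3.1]{BCM}. That paper also asks for an extension to FKG systems, and to the RFIM in particular. Proposition \ref{prop:FKG} gives one, under a variance condition that is equivalent to Condition \ref{cond}, up to the constant, when the interactions have bounded order. Proposition \ref{prop:sharp} shows that the power of $n$ in \eqref{eq:main} is the best possible under the hypotheses of Theorem \ref{thm:total}.

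\section{Proofs of concentration}\label{sec:proofs}

In this section we write $h$ for $h_0$. The outside results we use are the GKS inequalities \eqref{eq:GKS}, the Efron-Stein inequality and Parseval's identity.

\subsection{Preliminary remarks}

The total fluctuations are the sum of a thermal part and a disorder part:
\begin{align}\label{eq:split}
\E\big\la(Q_k-\E\la Q_k\ra)^2\big\ra=\E\big\la(Q_k-\la Q_k\ra)^2\big\ra+\Var\big(\la Q_k\ra\big)\,.
\end{align}

We absorb the Poisson field in the couplings by setting $K_{\{i\}}\equiv J_{\{i\}}+h_1\tau_i$, and $K_X\equiv J_X$ for $|X|\ne1$. The $K_X$ are non-negative. Under Condition \ref{cond} they are independent and
\begin{align}\label{eq:varK}
\sum_X\Var(K_X)\le C_Pn+h_1^2\alpha n^\theta\le(C_P+1)n\,.
\end{align}

Gibbs averages are smooth functions of $h\in[0,1]$ and $\bm K=(K_X)\in[0,\infty)^{2^n}$, and \eqref{eq:GKS} holds on this whole domain. Differentiating the Gibbs weights gives
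\begin{align}\label{eq:deriv}
\frac{\partial\la\sigma_i\ra}{\partial K_X}=\la\sigma_i;\sigma_X\ra\ge0\,,\qquad\frac{\partial\la\sigma_X\ra}{\partial h}=\sum_{i=1}^n\la\sigma_i;\sigma_X\ra\ge0\,.
\end{align}
Since $0\le\la\sigma_X\ra\le1$, integrating the second identity yields, for every $X$ and every $\bm K$,
\begin{align}\label{eq:sumrule}
\int_0^1dh\,\sum_{i=1}^n\la\sigma_i;\sigma_X\ra\le1\,.
\end{align}
This bound will be used for both terms of \eqref{eq:split}.

Finally, for independent $K_X$ and square integrable $f(\bm K)$, the Efron-Stein inequality \cite[Theorem 3.1]{BLM} reads $\Var(f(\bm K))\le\frac12\sum_X\E[(f(\bm K)-f(\bm K^{X}))^2]$, where $\bm K^X$ is $\bm K$ with $K_X$ replaced by an independent copy. So if $|\partial f/\partial K_X|\le L_X$ on a product of intervals in which $\bm K$ takes its values, then
\begin{align}\label{eq:ES}
\Var(f(\bm K))\le\sum_XL_X^2\,\Var(K_X)\,.
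\end{align}

\subsection{Thermal fluctuations: Proof of Theorem \ref{thm:thermal}}

Because $|x^k-y^k|\le k|x-y|$ for $x,y\in[-1,1]$ and $\la\sigma_i;\sigma_j\ra\ge0$,
\begin{align}\label{eq:thermal}
\big\la(Q_k-\la Q_k\ra)^2\big\ra=\frac1{n^2}\sum_{i,j=1}^n\big(\la\sigma_i\sigma_j\ra^k-\la\sigma_i\ra^k\la\sigma_j\ra^k\big)\le\frac k{n^2}\sum_{i,j=1}^n\la\sigma_i;\sigma_j\ra\,.
\end{align}
Integrate over $h$ and apply \eqref{eq:sumrule} with $X=\{j\}$ for each $j$. \hfill$\square$

\subsection{Disorder fluctuations}

\begin{lemma}[Concentration w.r.t.\ the quenched variables]\label{lem:disorder}
Assume that all $J_X\ge0$ and that Condition \ref{cond} holds, and let $\varepsilon\equiv k\sqrt{(C_P+1)/n}$. Then
\begin{align*}
\int_0^1dh\,\Var\big(\la Q_k\ra\big)\le2\varepsilon\,.
\end{align*}
\end{lemma}

\begin{proof}
Let $q(h)\equiv\la Q_k\ra=\frac1n\sum_i\la\sigma_i\ra^k$ and $a_\ell\equiv\int_0^1dh\,q(h)\cos(\pi\ell h)$ for $\ell\ge0$. The functions $1$ and $\sqrt2\cos(\pi\ell h)$, $\ell\ge1$, form an orthonormal basis of $L^2[0,1]$. Applying Parseval's identity to $q-\E q$ and taking the expectation, we get
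\begin{align}\label{eq:parseval}
\int_0^1dh\,\Var(q(h))=\Var(a_0)+2\sum_{\ell\ge1}\Var(a_\ell)\,.
\end{align}

We bound the terms in two ways. First, by \eqref{eq:deriv} and \eqref{eq:sumrule},
\begin{align}\label{eq:lip}
\Big|\frac{\partial a_\ell}{\partial K_X}\Big|=\frac kn\,\Big|\int_0^1dh\,\cos(\pi\ell h)\sum_{i=1}^n\la\sigma_i\ra^{k-1}\la\sigma_i;\sigma_X\ra\Big|\le\frac kn\,.
\end{align}
Hence $\Var(a_\ell)\le\varepsilon^2$ for all $\ell\ge0$, by \eqref{eq:ES} and \eqref{eq:varK}.

Second, $q$ takes values in $[0,1]$ and is non-decreasing, by \eqref{eq:GKS} and \eqref{eq:deriv}. Thus $\Var(a_0)\le1/4$, and for $\ell\ge1$ an integration by parts gives
\begin{align}\label{eq:decay}
|a_\ell|=\frac1{\pi\ell}\,\Big|\int_0^1dh\,q'(h)\sin(\pi\ell h)\Big|\le\frac1{\pi\ell}\int_0^1dh\,|q'(h)|\le\frac1{\pi\ell}\,,
\end{align}
so that $\Var(a_\ell)\le(\pi\ell)^{-2}$.

Keeping the smaller bound for each term and comparing the sum with an integral, we find that \eqref{eq:parseval} is at most
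\begin{align}\label{eq:sum}
\min\Big\{\varepsilon^2,\frac14\Big\}+2\int_0^\infty dx\,\min\Big\{\varepsilon^2,\frac1{\pi^2x^2}\Big\}\le\frac\varepsilon2+\frac{4\varepsilon}\pi\le2\varepsilon\,,
\end{align}
as claimed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:total}}

By \eqref{eq:split}, Theorem \ref{thm:thermal} and Lemma \ref{lem:disorder}, the left side of \eqref{eq:main} is at most $k/n+2\varepsilon\le3\varepsilon$. This proves \eqref{eq:main}. The bound is uniform in $\alpha$ and the integrand is non-negative, so the left side of \eqref{eq:BCM} is also at most $3\varepsilon$. Now \eqref{eq:BCM} follows from $3k\le4k^2/(\tanh h_1)^k$, $C_P+1\le5C_P+40$ and $(\theta-1/2)/3\le1/2$. \hfill$\square$

\appendix

\section{On systems satisfying the FKG inequality}

A Gibbs measure satisfies the FKG inequality if $\la fg\ra\ge\la f\ra\la g\ra$ for all coordinatewise non-decreasing functions $f,g$ of $\bsig$. This is the case when the pair couplings are non-negative, the one-body terms are arbitrary, and $J_X=0$ for $|X|\ge3$ \cite{FKG}. Under Condition \ref{cond} the next result therefore applies, with $C=4C_P$, to the RFIM on a fixed graph or on a dilute random graph with independent edges.

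\begin{proposition}[Total concentration under FKG]\label{prop:FKG}
Let $h_1=0$. Let the $J_X$ be independent, with values in intervals $I_X\subset\mathbb R$, and such that $\sum_X|X|^2\,\Var(J_X)\le Cn$. Assume that the FKG inequality holds for every choice of couplings in $\prod_XI_X$ and every $h_0\in[0,1]$. Then for all $k\ge1$
\begin{align*}
\int_0^1dh_0\,\E\big\la(Q_k-\E\la Q_k\ra)^2\big\ra\le\frac{2k}n+8k\sqrt{\frac Cn}\,.
\end{align*}
\end{proposition}

\begin{proof}
We use a classical comparison, see \cite{Lebowitz,Newman}. Raising a spin of $X$ from $-1$ to $1$ changes $\sigma_X$ by $\pm2$, so both functions $\sum_{j\in X}\sigma_j\pm\sigma_X$ are non-decreasing. By FKG their covariances with $\sigma_i$ are non-negative, that is $|\la\sigma_i;\sigma_X\ra|\le\sum_{j\in X}\la\sigma_i;\sigma_j\ra$. In place of \eqref{eq:sumrule} we obtain
\begin{align*}
\int_0^1dh\,\sum_{i=1}^n|\la\sigma_i;\sigma_X\ra|\le\sum_{j\in X}\int_0^1dh\,\frac{\partial\la\sigma_j\ra}{\partial h}\le2|X|\,.
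\end{align*}
By \eqref{eq:thermal} the thermal fluctuations contribute at most $2k/n$. The bound in \eqref{eq:lip} becomes $2k|X|/n$, so \eqref{eq:ES} gives $\Var(a_\ell)\le4\varepsilon^2$, where now $\varepsilon\equiv k\sqrt{C/n}$.

Each $\la\sigma_i\ra$ is non-decreasing in $h$ with values in $[-1,1]$. Therefore $|q|\le1$ and $\int_0^1dh\,|q'(h)|\le\int_{-1}^1dx\,k|x|^{k-1}=2$. This gives $\Var(a_0)\le1$ and, as in \eqref{eq:decay}, $\Var(a_\ell)\le4(\pi\ell)^{-2}$ for $\ell\ge1$. Every bound entering \eqref{eq:sum} has been multiplied by four, so the disorder fluctuations contribute at most $8\varepsilon$.
\end{proof}

\section{On the optimality of the rate}

The example below has a first order transition whose location varies by order $n^{-1/2}$ from sample to sample. This effect of disorder is familiar from the study of rounding of phase transitions \cite{AW}.

\begin{proposition}[A matching lower bound]\label{prop:sharp}
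There is a sequence of ferromagnetic models, with interactions of all orders and satisfying Condition \ref{cond} with $C_P=1/4$, such that for $h_1=0$ and each fixed $k\ge1$
\begin{align*}
\liminf_{n\to\infty}\,\sqrt n\int_0^1dh_0\,\E\big\la(Q_k-\E\la Q_k\ra)^2\big\ra>0\,.
\end{align*}
\end{proposition}

\begin{proof}
Let $B_1,\dots,B_n$ be independent and uniform on $\{0,1\}$. Put $\phi(x)\equiv\ln(1+e^{-2x})$, $\lambda\equiv\E\,\phi(\frac12+B_1)$ and $A\equiv\ln(1+e^{\lambda n})$. Take $J_{\{i\}}=2^{-n}A+B_i$, and $J_X=2^{-n}A$ for all other $X$. Then $\sum_X\Var(J_X)=n/4$.

The sum $2^{-n}\sum_X\sigma_X=\prod_i\frac{1+\sigma_i}2$ is the indicator $\chi(\bsig)$ of the all-plus configuration, so
\begin{align*}
e^{-\sH(\bsig)}=\big(1+e^{\lambda n}\chi(\bsig)\big)\prod_{i=1}^ne^{(h_0+B_i)\sigma_i}\,.
\end{align*}
The Gibbs measure is thus a mixture of the all-plus configuration, with some weight $w$, and a product measure. Explicitly,
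\begin{align*}
\ln\frac w{1-w}=\sum_{i=1}^n\big(\lambda-\phi(h_0+B_i)\big)\,,\qquad\la Q_k\ra=\frac1n\sum_{i=1}^n\big(w+(1-w)\tanh(h_0+B_i)\big)^k\,.
\end{align*}
Fix $t\in[0,\frac12]$ and set $h_0=\frac12+t/\sqrt n$. A Taylor expansion gives
\begin{align*}
\frac1{\sqrt n}\ln\frac w{1-w}=\frac1{\sqrt n}\sum_{i=1}^n\big(\lambda-\phi(\tfrac12+B_i)\big)-\frac tn\sum_{i=1}^n\phi'(\tfrac12+B_i)+\mathcal O(n^{-1/2})\,.
\end{align*}
By the central limit theorem and the law of large numbers this converges in law to a non-degenerate Gaussian variable. Hence $w$ converges in law to a variable that takes only the values $0$ and $1$, each with positive probability. Using the law of large numbers again, $\la Q_k\ra$ converges in law to a variable taking the two values $\E[\tanh^k(\frac12+B_1)]<1$ and $1$ with these probabilities. As $\la Q_k\ra$ is bounded, its variance tends to a number $v(t)>0$. By \eqref{eq:split}, the change of variable from $h_0$ to $t$ and Fatou's lemma, the lower limit in the statement is at least $\int_0^{1/2}dt\,v(t)>0$.
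\end{proof}

\end{document}
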